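# Link prediction using low-dimensional node embeddings: a short proof of the rank bound

Claude

*Autonomous unpublished manuscript*

Menand and Seshadhri proved that low-dimensional node embeddings cannot make a sparse set of links stand out under dot product scores. They showed that $n$ vectors of polynomially bounded lengths, with linearly many "significant" pairs, must have rank $\Omega(n/\log^4 n)$. We give a short, self-contained proof that never looks at the lengths of the vectors. We put significant scores on the diagonal of a matrix, scale them to one, and take the trace. The argument removes the assumption on lengths and all logarithmic factors. It applies to every real score matrix, and the bound is optimal up to a factor of two.

Low Dimensional Embeddings | Link Prediction | Matrix Rank | Trace Bounds

> **Significance Statement.** A good link predictor should single out a few likely neighbors of each vertex. A known theorem says that low-dimensional dot products cannot concentrate their mass on these few neighbors. We derive that theorem from a basic fact: the trace of a matrix is the sum of its eigenvalues. The proof shows that the obstacle is low rank itself, and that Euclidean geometry plays no role.

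Node embeddings are a standard tool for machine learning on networks. Each of the $n$ vertices of a graph receives a vector in $\mathbb{R}^d$, with $d$ far below $n$, and pairs with large dot products are predicted to be edges. Real networks are sparse, so a vertex has few true neighbors among many candidates. Can the scores of those few neighbors stand out from the rest?

Menand and Seshadhri (1) gave empirical evidence that they do not, and explained it with a lower bound on the rank of the embedding. Our subject is the proof of that bound.

**Our results.** We reprove the main theorem of (1), in a stronger form, using only the two-coloring of a tree and the basic properties of eigenvalues. The proof is in §1. An example in §1A shows that the dependence on every parameter is now of the right order.

**Theoretical explanation.** We recall the framework of (1). Let $V$ be the $d\times n$ matrix with columns $\vec v_1,\dots,\vec v_n$. The score matrix is $M=V^TV$, so $M_{ij}=\vec v_i\cdot\vec v_j$. The total score of vertex $i$ is

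$$s_i=\sum_{k\ne i}|M_{ik}|.$$

When $s_i>0$, the distribution $\mathcal D_i$ gives each $j\neq i$ probability $|M_{ij}|/s_i$. Fix $\varepsilon,\delta>0$. The following definition, from (1), asks that each endpoint of a pair have probability at least $\varepsilon$ in the distribution of the other.

**Definition 0.1.** *A pair $\{i,j\}$ of distinct vertices is* significant *if*

$$|M_{ij}|\ge\varepsilon s_i>0\qquad\text{and}\qquad |M_{ji}|\ge \varepsilon s_j>0 .$$

The definition makes sense for any real square matrix, and so does our proof.

**Theorem 0.2.** *If $M\in\mathbb{R}^{n\times n}$ has at least $\delta n$ significant pairs, then $\operatorname{rank}(M)\ge\varepsilon^2\delta n$. In particular, any vectors $\vec v_1,\dots,\vec v_n\in\mathbb{R}^d$ with at least $\delta n$ significant pairs satisfy*

$$\operatorname{rank}(V)\ \ge\ \operatorname{rank}(V^TV)\ \ge\ \varepsilon^2\delta n .$$

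This contains Theorem 0.2 of (1). That theorem also assumes that all lengths are within a factor $n^c$ of each other, and concludes that $\operatorname{rank}(V)\ge\operatorname{poly}(\varepsilon,\delta,\log^{-1}n)\cdot n$. The explicit bound obtained there is

$$\frac{(\varepsilon^2\delta)^2}{4(c\log_2 n)^4}\cdot n,$$

where $c\log_2 n\ge 1$ bounds the number of length scales. Since the rank is at most $n$, Theorem 0.2 forces $\varepsilon^2\delta\le1$, so our bound is always the larger one.

Theorem 0.2 also covers asymmetric scores $\vec x_i\cdot\vec y_j$ and linear functions of the Hadamard product of $\vec v_i$ and $\vec v_j$. In dimension $d$, both give score matrices of rank at most $d$.

**A. More on the two proofs.** The proof in (1) quotes the rank lemma, $\operatorname{rank}(B)\ge(\operatorname{tr}B)^2/\sum_{i,j}B_{ij}^2$, and applies it to a principal submatrix $B$ of $V^TV$. The diagonal of $B$ consists of squared lengths, which must be brought under control. So that proof sorts the vectors into dyadic bins by length, averages over pairs of bins, and prunes the two chosen bins. It then estimates the numerator and denominator separately, using Cauchy–Schwarz and a comparison of the $\ell_1$ and $\ell_2$ norms.

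We take the rows and the columns from *disjoint* sets of vertices. The squared lengths then never appear, and the diagonal can be filled with the significant scores themselves. Definition 0.1 becomes a bound on the absolute row sums, which bounds the eigenvalues directly. None of the steps listed above is needed, including the rank lemma.

**B. Broader Context and Related Work.** The theorem and its framework are due to Menand and Seshadhri (1), whose proof is the only earlier one we know. We keep their observation that a vertex lies in at most $1/\varepsilon$ significant pairs, and the general plan of bounding a rank through a trace. Their binning method comes from the work of Seshadhri, Sharma, Stolman, and Goel on triangle-rich networks (2).

Our ingredients are classical. Lemma 1.1 below is a special case of a rank inequality of Fan and Hoffman (3), and its proof is the usual largest-coordinate argument behind Gershgorin's theorem. The coloring step is the standard proof of Ore's bound on dominating sets (4). A related principle is familiar in the sketching literature, where the $\ell_1$ leverage scores of a subspace are known to sum to at most its dimension (see Lemma C.5 of (5)). Our contribution is the choice of matrix that reduces the theorem to these elementary arguments, which we give in full.

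**C. Limitations.** Like the original theorem, ours concerns the share of absolute score carried by a pair. It does not by itself bound a ranking measure such as the VCMPR of (1). It also gives no bound on the dimension when a nonlinear function is applied to the scores, since this can increase the rank. Indeed, Chanpuriya, Musco, Sotiropoulos, and Tsourakakis (6) represent every bounded-degree graph exactly by thresholding a matrix of constant rank.

## 1. Theoretical details

We begin with the trace bound.

**Lemma 1.1.** *Let $A$ be a real square matrix with $\sum_k|A_{jk}|\le R$ for every row $j$. Then $\operatorname{tr}(A)\le R\cdot\operatorname{rank}(A)$.*

*Proof.* Suppose $Ax=\lambda x$ for a nonzero complex vector $x$, and choose $j$ with $|x_j|$ largest. Then $|\lambda||x_j|=|\sum_kA_{jk}x_k|\le R|x_j|$, so $|\lambda|\le R$. The trace is the sum of the eigenvalues, counted with algebraic multiplicity. At most $\operatorname{rank}(A)$ of them are nonzero, because zero has multiplicity at least $\dim\ker A$. □

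*Proof.* (of Theorem 0.2) Consider the graph whose edges are the significant pairs. By Definition 0.1, each degree is at most $1/\varepsilon$. The degrees sum to at least $2\delta n$, so at least $2\varepsilon\delta n$ vertices are not isolated. Discard the isolated vertices, properly two-color a spanning tree of each component, and let $S$ be the larger of the two color classes. Then $|S|\ge\varepsilon\delta n$, and every $j\in S$ has a neighbor $p(j)\notin S$.

Define a square matrix $A$, indexed by $S$, by

$$A_{jk}=\frac{M_{p(j),k}}{M_{p(j),j}}\qquad (j,k\in S).$$

The denominators are nonzero because $\{p(j),j\}$ is significant. Each row of $A$ is a multiple of a row of $M$ restricted to the columns in $S$. Hence $\operatorname{rank}(A)\le\operatorname{rank}(M)$, whether or not the vertices $p(j)$ are distinct. The diagonal entries of $A$ equal $1$. Since $p(j)\notin S$,

$$\sum_{k\in S}|A_{jk}|\ \le\ \frac{s_{p(j)}}{|M_{p(j),j}|}\ \le\ \frac1\varepsilon .$$

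Lemma 1.1 now gives

$$\operatorname{rank}(M)\ \ge\ \operatorname{rank}(A)\ \ge\ \varepsilon\operatorname{tr}(A)\ =\ \varepsilon|S|\ \ge\ \varepsilon^2\delta n.\qquad\square$$

**A. On the tightness of the rank bound.** We close with an example showing that there is little room for improvement, even for unit vectors. Since degrees are at most $1/\varepsilon$, only values $\delta\le 1/(2\varepsilon)$ can occur.

**Theorem 1.2.** *Let $\varepsilon=1/q$ for a positive integer $q$, and let $0<\delta<1/(2\varepsilon)$. For all sufficiently large $n$, there are $n$ unit vectors with at least $\delta n$ significant pairs and rank at most $2\varepsilon^2\delta n+2$.*

*Proof.* Put $r=\lceil 2\delta n/(q(q+1))\rceil$. Since $2\delta<q$, we have $r(q+1)\le n$ for large $n$. Take $q+1$ copies of each of the standard basis vectors $\vec e_1,\dots,\vec e_r$, and assign $\vec e_{r+1}$ to all remaining vertices.

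A vertex $i$ in one of the first $r$ groups has score $1$ with the other $q$ members of its group and score $0$ with all other vertices. Thus $s_i=q$, and every pair inside such a group is significant. This gives $r\binom{q+1}{2}\ge\delta n$ significant pairs. The rank is at most $r+1\le 2\varepsilon^2\delta n+2$. □

---

1. N Menand, C Seshadhri, Link prediction using low-dimensional node embeddings: The measurement problem. *Proc. Natl. Acad. Sci.* **121**, e2312527121 (2024).
2. C Seshadhri, A Sharma, A Stolman, A Goel, The impossibility of low-rank representations for triangle-rich complex networks. *Proc. Natl. Acad. Sci.* **117**, 5631–5637 (2020).
3. K Fan, AJ Hoffman, Lower bounds for the rank and location of the eigenvalues of a matrix in *Contributions to the Solution of Systems of Linear Equations and the Determination of Eigenvalues*, National Bureau of Standards Applied Mathematics Series 39. pp. 117–130 (1954).
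4. O Ore, *Theory of Graphs*, Colloquium Publications 38. (American Mathematical Society), (1962).
5. A Munteanu, S Omlor, D Woodruff, Almost linear constant-factor sketching for $\ell_1$ and logistic regression. *arXiv:2304.00051* (2023).
6. S Chanpuriya, C Musco, K Sotiropoulos, CE Tsourakakis, Node embeddings and exact low-rank representations of complex networks in *Neural Information Processing Systems (NeurIPS)*. (2020).
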